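# Computing Optimal $\vec{\mathcal S}$-DAGs in Time Single-Exponential in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** $\vec{\mathcal S}$-DAG-width is a digraph width measure, defined by directed separations, that lies between directed treewidth and DAG-width. Hatzel and Schröder showed that an $\vec{\mathcal S}$-DAG of minimum width $k$ for an $n$-vertex digraph can be found in time $n^{O(k)}$. We find one in time $2^{O(k)}n^{O(1)}$. So computing this measure exactly is fixed-parameter tractable, and optimal decompositions with $2^{O(k)}n^{O(1)}$ nodes always exist. We also prove that the problem is NP-hard when $k$ is part of the input. As applications we obtain a single-exponential fixed-parameter 2-approximation for the non-monotone cop number in the reachability game, and optimal $\vec{\mathcal S}$-DAGs in polynomial time on every class of bounded directed treewidth.

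## 1 Introduction

Treewidth owes much of its usefulness to the fact that optimal tree decompositions can be found efficiently. Bodlaender [Bod96] proved that the problem is fixed-parameter tractable in the width $k$, and Korhonen and Lokshtanov [KL23] solved it in time $2^{O(k^2)}n^{O(1)}$.

Much less is known for the directed analogues of treewidth, such as directed treewidth [JRST01], DAG-width [BDH+12] and Kelly-width [HK08]. Directed treewidth can be approximated within a constant factor in fixed-parameter time [CLMS22]. DAG-width and directed pathwidth can be computed in time $n^{O(k)}$ [BDH+12, Tam11]. In general, deciding DAG-width is PSPACE-complete, and optimal DAG decompositions may have superpolynomial size [AKR16]. We know of no exact fixed-parameter algorithm for any of these four measures.

DAG-width counts the cops needed to catch a robber monotonically when the robber may run along any cop-free directed path. Without monotonicity, fewer cops can suffice [KO11]. Hatzel [Hat23] introduced $\vec{\mathcal S}$-DAG-width, also called $\nu$-DAG-width, which corresponds to the non-monotone game and has a tangle-like dual. Hatzel and Schröder [HS24] began its algorithmic study. They computed optimal $\vec{\mathcal S}$-DAGs in time $n^{O(k)}$ and used them to solve parity games of bounded width. Polynomial algorithms for all parity games have since appeared; see [Com26].

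This paper concerns the computation of the decomposition. The algorithm of [HS24] solves a game whose positions include all sets of $k$ vertices, and the size of its output is likewise bounded only by $n^{O(k)}$. In Sections 3 and 4 we remove $k$ from the exponent of $n$ in both bounds.

**Theorem 1.1.** *Given a digraph with $n$ vertices and $\vec{\mathcal S}$-DAG-width $k$, an $\vec{\mathcal S}$-DAG of width exactly $k$ can be computed deterministically in time $2^{O(k)}n^{O(1)}$. In particular, there is one with $2^{O(k)}n^{O(1)}$ nodes.*

In Section 5 we show that the dependence on $k$ cannot be polynomial unless $\mathrm P=\mathrm{NP}$.

**Theorem 1.2.** *Given a digraph $D$ and an integer $k$, it is NP-hard to decide whether $D$ has $\vec{\mathcal S}$-DAG-width at most $k$.*

Section 6 contains two applications. Let $\operatorname{cn}(D)$ be the least number of cops that win the reachability game on $D$, with no monotonicity required.

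**Corollary 1.3.** *Let $D$ be a digraph with $n$ vertices.*

1. *In time $2^{O(\operatorname{cn}(D))}n^{O(1)}$ one can compute a number $w$ with $w\le\operatorname{cn}(D)\le 2w$. The output includes a winning strategy for $2w$ cops and a winning strategy for the robber against $w-1$ cops, each of which can be evaluated within the same time bound per move.*
2. *If $D$ has directed treewidth $t$, then an $\vec{\mathcal S}$-DAG of minimum width can be computed in time $n^{O(t+1)}$.*

We view an $\vec{\mathcal S}$-DAG as a way of building the vertex set by unions and single-vertex additions, using only sets with at most $k$ out-neighbours. There are too many such sets to list. We show that the sets which can be built, and in which everything is reachable from a given vertex, have at most $4^k$ representatives. The two parts of a union need not be reachable from a single vertex. However, each part can be located from at most $k$ of its vertices, and a search tree with $27^k$ leaves finds these. The resulting construction also passes to subsets, which an $\vec{\mathcal S}$-DAG does not allow. We remove those steps without increasing the width.

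Several ingredients have earlier sources. Oum and Seymour [OS07] test branch-width by closing a family of sets under similar rules. Korhonen and Oum [KO26] give a fixed-parameter algorithm for the branch-width of symmetric submodular functions, whereas our function is not symmetric. The count $4^k$ adapts the branching argument for important separators [Mar06, CLL09]. Our safe extensions use the uncrossing familiar from monotonicity proofs [ST93] and from Tamaki's commitment lemma [Tam11].

## 2 Preliminaries

Digraphs are finite and have no loops or parallel edges. Throughout, $D=(V,E)$ is a digraph with $n\ge1$ vertices. We write $R+v$ for $R\cup\{v\}$.

### 2.1 Digraphs

For $R\subseteq V$, let $N(R)$ be the set of vertices outside $R$ that have an in-neighbour in $R$, and let $\delta(R)=|N(R)|$. Since $|R\cup N(R)|$ is a coverage function, $\delta$ is submodular:
$$\delta(A\cup B)+\delta(A\cap B)\le\delta(A)+\delta(B).$$

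For $P\subseteq R$, let $R\langle P\rangle$ be the set of vertices reachable from $P$ in $D[R]$. We call $R$ *$P$-rooted* if $P\subseteq R$ and $R\langle P\rangle=R$. We omit the braces when $P$ is a single vertex.

**Observation 2.1.** *Let $P,P'\subseteq R\subseteq V$.*

- (a) *If $Q\subseteq R$, then $N(Q\cap R\langle P\rangle)\subseteq N(Q)$. In particular, $\delta(R\langle P\rangle)\le\delta(R)$.*
- (b) *$R\langle P\cup P'\rangle=R\langle P\rangle\cup R\langle P'\rangle$.*
- (c) *If $R$ is $P$-rooted, $P\subseteq C\subseteq V$ and $R\cap N(C)=\emptyset$, then $R\subseteq C$.*

*Proof.* An edge from $R\langle P\rangle$ into $Q$ ends in $R\langle P\rangle$, which gives (a). Part (b) is immediate. For (c), a path from $P$ cannot leave $C$ without meeting $N(C)$. ∎

### 2.2 Directed separations and $\vec{\mathcal S}$-DAGs

We follow [HS24]. A *separation* $(A\to B)$ consists of sets with $A\cup B=V$ such that no edge goes from $B\setminus A$ to $A\setminus B$. We write $(A\to B)\le(A'\to B')$ if $A\subseteq A'$ and $B\supseteq B'$. In this order, the join of the two separations is $(A\cup A'\to B\cap B')$ and their meet is $(A\cap A'\to B\cup B')$.

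An *$\vec{\mathcal S}$-DAG* for $D$ is a pair $(T,\sigma)$. Here $T$ is a non-empty acyclic digraph of maximum out-degree at most two, and $\sigma$ assigns a separation to each edge of $T$. We require that $\sigma(t_1,t_2)\le\sigma(t_2,t_3)$ for all consecutive edges. For a node $t$ we define the following.

- The separation $\top(t)$ is the join of the separations on the edges entering $t$. For a source it is $(\emptyset\to V)$.
- The separation $\bot(t)$ is the meet of $\top(c)$ over the children $c$ of $t$. For a sink it is $(V\to\emptyset)$.
- If $\top(t)=(A\to B)$ and $\bot(t)=(A'\to B')$, then $\operatorname{bag}(t)=A'\cap B$.

The *width* of $(T,\sigma)$ is the largest size of a bag. The *$\vec{\mathcal S}$-DAG-width* of $D$ is the least width of an $\vec{\mathcal S}$-DAG for $D$.

### 2.3 Safe extensions

**Definition 2.2.** A set $B$ is a *safe extension* of $A$, written $A\sqsubseteq B$, if $A\subseteq B$ and $\delta(B)\le\delta(C)$ for all $C$ with $A\subseteq C\subseteq B$.

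In particular, $A\sqsubseteq B$ implies $\delta(B)\le\delta(A)$.

**Lemma 2.3.**

- (a) *If $A\sqsubseteq B$, then $A\cup Z\sqsubseteq B\cup Z$ for every $Z\subseteq V$.*
- (b) *The relation $\sqsubseteq$ is transitive.*
- (c) *If $A\sqsubseteq B$ and $A'\sqsubseteq B'$, then $A\cup A'\sqsubseteq B\cup B'$.*
- (d) *If $A\sqsubseteq B$, $P\subseteq B$ and $A\subseteq B\langle P\rangle$, then $A\sqsubseteq B\langle P\rangle$.*

*Proof.* For (a), let $A\cup Z\subseteq C\subseteq B\cup Z$. Then $C\cup B=B\cup Z$, and $C\cap B$ lies between $A$ and $B$. Hence
$$\delta(B\cup Z)\le\delta(C)+\delta(B)-\delta(C\cap B)\le\delta(C).$$
For (b), let $A\sqsubseteq B\sqsubseteq B'$ and $A\subseteq C\subseteq B'$. Then $\delta(B')\le\delta(C\cup B)\le\delta(C)$, where the second inequality uses (a). Part (c) follows from (a) and (b). Part (d) follows from $\delta(B\langle P\rangle)\le\delta(B)$. ∎

Let $A\subseteq M$. By submodularity, the sets that minimise $\delta$ among those between $A$ and $M$ are closed under union. We denote the largest of them by $\operatorname{cl}_M(A)$. The minimum value is the least size of a subset of $V\setminus A$ that meets all paths from $A$ to $V\setminus M$. Moreover, for $u\in M$,
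$$u\notin\operatorname{cl}_M(A)\iff\delta(\operatorname{cl}_M(A+u))>\delta(\operatorname{cl}_M(A)).\tag{1}$$
So $\operatorname{cl}_M(A)$ can be found with at most $n+1$ minimum cut computations.

**Lemma 2.4.** *The set $\operatorname{cl}_M(A)$ is a safe extension of $A$, and it contains every safe extension of $A$ that lies in $M$. The operator $\operatorname{cl}_M$ is monotone and idempotent.*

*Proof.* Let $K=\operatorname{cl}_M(A)$. As $K$ is a minimiser, $A\sqsubseteq K$. If $A\sqsubseteq B\subseteq M$, then $K\sqsubseteq K\cup B$. So $K\cup B$ is a minimiser too, and $B\subseteq K$.

If $A\subseteq A'\subseteq M$, then $A'\sqsubseteq A'\cup K$, and hence $K\subseteq\operatorname{cl}_M(A')$. Idempotence follows from transitivity. ∎

A *flat of $M$* is a set $F\subseteq M$ with $\operatorname{cl}_M(F)=F$. It satisfies $\delta(F)\le\delta(C)$ whenever $F\subseteq C\subseteq M$.

## 3 From derivations to $\vec{\mathcal S}$-DAGs

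We first describe $\vec{\mathcal S}$-DAGs by rules for building vertex sets. We then show that an additional rule, which our algorithm needs, can be eliminated efficiently. In this section and the next, $k\ge0$ is fixed.

**Definition 3.1.** A *derivation* is a sequence of subsets of $V$ in which every member $R$ satisfies $\delta(R)\le k$ and one of the following.

- **(E)** $R=\emptyset$.
- **(U)** $R=R_1\cup R_2$ for earlier members $R_1,R_2$.
- **(A)** $R=R_1+v$ for an earlier member $R_1$ and a vertex $v$, and $\delta(R)\le k-1$.
- **(S)** $R\subseteq R_1$ for an earlier member $R_1$.

The earlier members used are the *premises* of $R$. A derivation is *strict* if it does not use (S). A set is *small* if it occurs in a derivation, and *constructible* if it occurs in a strict derivation.

**Lemma 3.2.** *If $R$ is constructible and $P\subseteq R$, then $R\langle P\rangle$ is constructible.*

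*Proof.* Take a strict derivation containing $R$ and discard the members that are not subsets of $R$. The result is still a strict derivation. Intersect every member with $R\langle P\rangle$. By Observation 2.1(a), no value of $\delta$ increases. Each step remains a step of the same kind or becomes a repetition. ∎

**Lemma 3.3.** *The digraph $D$ has $\vec{\mathcal S}$-DAG-width at most $k$ if and only if $V$ is constructible. A strict derivation containing $V$ can be converted in polynomial time into an $\vec{\mathcal S}$-DAG of width at most $k$.*

*Proof.* Let $(T,\sigma)$ have width at most $k$. For a node $t$ with $\top(t)=(A\to B)$, put $R_t=V\setminus A$. We show by induction from the sinks that $R_t$ is constructible. At a source, this set is $V$.

Let $R'$ be the union of $R_c$ over the at most two children $c$ of $t$. Since $\top(t)\le\top(c)$, we have $R'\subseteq R_t$. Also $\operatorname{bag}(t)=B\setminus R'$ and $R_t\cup N(R_t)\subseteq B$. Thus
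$$N(C)\subseteq\operatorname{bag}(t)\setminus C\qquad\text{whenever }R'\subseteq C\subseteq R_t.$$
In particular $\delta(R')\le k$, so $R'$ is constructible. If $C\ne R'$, then $C$ contains a vertex of the bag, and so $\delta(C)\le k-1$. We can therefore add the vertices of $R_t\setminus R'$ one at a time by (A).

Conversely, take a strict derivation containing $V$ and keep only the first occurrence of each set. Then the premises of each member are proper subsets of it. Draw an edge from each member to each of its premises, and let $T$ be the part reachable from $V$. Label every edge entering $R$ with
$$(V\setminus R\to R\cup N(R)).$$
These separations increase along paths, and the displayed separation equals $\top(R)$, also for $R=V$. The bag of $R$ is empty in case (E), is $N(R)$ in case (U), and is $N(R)+v$ in case (A). Each has size at most $k$. ∎

One could eliminate (S) by repeatedly intersecting earlier parts of a derivation with suitable subsets. This would copy those parts again and again. Instead, for each member we construct a short list of flats, from which all the subsets we need can be assembled.

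Call a flat $F$ of $M$ *principal* if $\delta(F)\le k$ and $F=\operatorname{cl}_M(J)$ for some $J\subseteq M$ that is rooted at a single vertex. The next lemma is the usual enumeration of important separators in our notation.

**Lemma 3.4.** *Given $M$, one can compute in time $4^kn^{O(1)}$ a list of flats $F$ of $M$ with $\delta(F)\le k$ that includes all principal flats.*

*Proof.* For each $v\in M$, start with $C=\operatorname{cl}_M(\{v\})$ and $Y=\emptyset$. While $N(C)\not\subseteq Y$, choose $u\in N(C)\setminus Y$ and branch. Either add $u$ to $Y$ or, if $u\in M$, replace $C$ by $\operatorname{cl}_M(C+u)$. Explore this binary tree to depth $2k$, and list every encountered set $C$ with $\delta(C)\le k$.

Let $F=\operatorname{cl}_M(J)$ be principal, where $J$ is $v$-rooted. Follow the branch that adds $u$ to $Y$ exactly when $u\notin F$. Along it we have $C\subseteq F$ and $Y\subseteq N(F)$. So there are at most $k$ additions to $Y$. Every other step increases $\delta(C)$ by (1), and $\delta(C)\le\delta(F)\le k$ because $C$ is a flat.

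Within $2k$ steps we therefore reach $N(C)\subseteq Y$. Observation 2.1(c) now gives $J\subseteq C$, and hence $C=F$. ∎

**Theorem 3.5.** *Given a derivation of length $\ell$, one can compute in time $(2^k\ell n)^{O(1)}$ a strict derivation that contains a safe extension of each of its members. In particular, $V$ is small if and only if it is constructible.*

*Proof.* We build a strict derivation $\Pi$, beginning with $\emptyset$. Call a set *equipped* if all its principal flats occur in $\Pi$.

*Claim. If $M$ is equipped, then any flat $F$ of $M$ with $\delta(F)\le k$ can be appended to $\Pi$ using at most $n$ unions.*

Write $F=\{v_1,\dots,v_m\}$ and put $F_i=\operatorname{cl}_M(F\langle v_i\rangle)$. Each $F_i$ is a principal flat with $v_i\in F_i\subseteq F$. By Lemma 2.3(c),
$$F\langle\{v_1,\dots,v_j\}\rangle\sqsubseteq F_1\cup\dots\cup F_j.$$
So each of these unions has $\delta\le\delta(F)\le k$. The last one is $F$, which proves the claim.

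We process the members $M$ of the given derivation in order. For each we define a set $\widetilde M$ with $M\sqsubseteq\widetilde M$ and equip it. According to the rule that produced $M$, let
$$\widetilde M=\begin{cases}\emptyset&\text{if }M=\emptyset\text{ by (E)},\\ \widetilde M_1\cup\widetilde M_2&\text{if }M=M_1\cup M_2\text{ by (U)},\\ \widetilde M_1+v&\text{if }M=M_1+v\text{ by (A)},\\ \operatorname{cl}_{\widetilde M_1}(M)&\text{if }M\subseteq M_1\text{ by (S)}.\end{cases}$$
Lemmas 2.3 and 2.4 give $M\sqsubseteq\widetilde M$, so $\delta(\widetilde M)\le\delta(M)$. To equip $\widetilde M$, we append every flat $F$ in its list from Lemma 3.4. There is nothing to do in case (E).

In case (S), monotonicity and idempotence give $\operatorname{cl}_{\widetilde M_1}(F)\subseteq\widetilde M$. This closure is thus a safe extension of $F$ inside $\widetilde M$, so it equals $F$. Hence $F$ is a flat of $\widetilde M_1$, and the claim applies.

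In cases (U) and (A), consider $F\cap\widetilde M_i$ for a premise $M_i$. If $F\cap\widetilde M_i\sqsubseteq B\subseteq\widetilde M_i$, then $F\sqsubseteq F\cup B\subseteq\widetilde M$, and so $B\subseteq F$. Therefore $F\cap\widetilde M_i$ is a flat of $\widetilde M_i$. As $F$ is a flat of $\widetilde M$, we also have
$$\delta(F\cap\widetilde M_i)\le\delta(\widetilde M_i)+\delta(F)-\delta(F\cup\widetilde M_i)\le k.$$
So the claim lets us append $F\cap\widetilde M_i$. In case (U), the set $F$ is the union of these two intersections. In case (A), it is $F\cap\widetilde M_1$ with possibly $v$ added. This addition is allowed because $\delta(F)\le\delta(\widetilde M)\le\delta(M)\le k-1$.

Finally, $\widetilde M$ is a flat of itself, so we append it by the claim. Each $M$ contributes $4^kn^{O(1)}$ members to $\Pi$, which gives the time bound. The last assertion holds because $V$ is its own only safe extension. ∎

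## 4 How to find a derivation

The algorithm maintains a single growing derivation. We call a set *derived* once it has been appended. A family $\mathcal F$ *represents* a set $R$ if $R\sqsubseteq M$ for some $M\in\mathcal F$.

The following lemma keeps our families short. Its output need not be a subfamily of its input, because we may enlarge one member by a part of another.

**Lemma 4.1.** *Let $\mathcal F$ be a family of $P$-rooted derived sets. In time polynomial in $n$ and $|\mathcal F|$, one can derive a family of at most $4^k$ $P$-rooted sets that represents every member of $\mathcal F$.*

*Proof.* We may assume $\mathcal F\ne\emptyset$. We build a binary tree whose nodes are subfamilies of $\mathcal F$. Its root is $\mathcal F$ and its leaves are the singletons.

Consider a node $\mathcal G$ with at least two members, and let $C=\bigcap\mathcal G$. By Observation 2.1(c), some member of $\mathcal G$ contains a vertex $u\in N(C)$. The *inner child* of $\mathcal G$ consists of the members containing $u$, and the *outer child* consists of the others. Both are non-empty.

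Call this node *improvable* if, for some $M\in\mathcal G$, the set
$$K=\operatorname{cl}_M(C)\langle C\rangle$$
is larger than $C$. In that case $C\sqsubseteq K$ by Lemma 2.3(d), and $\delta(K)\le\delta(M)\le k$. We derive $K$ from $M$ by (S). Some $M'\in\mathcal G$ does not contain $K$. Since $C\subseteq M'$, we have $M'\sqsubseteq M'\cup K$. So we can derive $M'\cup K$ by (U). This set is $P$-rooted, because $M'$ is $P$-rooted and $K$ is $C$-rooted.

We replace $M'$ by $M'\cup K$, delete any duplicate, and rebuild the tree. By transitivity, the new family still represents all the original members. Each replacement decreases $\sum_{M\in\mathcal F}(n-|M|)$. After at most $n|\mathcal F|$ replacements, no node is improvable.

We show that the tree then has depth at most $2k$. Consider an internal node $\mathcal G$ with intersection $C$, and let $M\in\mathcal G$. As $\operatorname{cl}_M(C)\langle C\rangle=C$, Observation 2.1(a) shows that $C$ minimises $\delta$ between $C$ and $M$. Moreover, the largest minimiser $\operatorname{cl}_M(C)$ is disjoint from $N(C)$. Hence every $C'$ with $C\subseteq C'\subseteq M$ satisfies $\delta(C')\ge\delta(C)$, with strict inequality if $C'$ meets $N(C)$.

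Now follow the path from the root to a leaf $\{M\}$. The value $\delta(\bigcap\mathcal G)$ never decreases, and it increases at every step to an inner child. It ends at $\delta(M)\le k$, so there are at most $k$ such steps. The vertices $u$ chosen at the steps to outer children are distinct elements of $N(M)$, so there are at most $k$ of those steps too. The tree therefore has at most $4^k$ leaves. ∎

We handle the constructible sets in order of size. Let $\mathcal C_s$ be the family of constructible sets with at most $s$ vertices.

**Definition 4.2.** An *$s$-table* assigns to each vertex $v$ a family $\mathcal I_v$ of at most $4^k$ derived $v$-rooted sets, such that $\mathcal I_v$ represents every $v$-rooted member of $\mathcal C_s$.

Empty families form a $0$-table. Our aim is to pass from an $s$-table to an $(s+1)$-table. We first extend a table to several roots.

**Lemma 4.3.** *Given an $s$-table and $P\subseteq V$, one can derive in time $2^{O(k)}n^{O(1)}$ a family $\mathcal I(P)$ of at most $4^k$ $P$-rooted sets that represents $R\langle P\rangle$ for every $R\in\mathcal C_s$ containing $P$.*

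*Proof.* Start with $\mathcal I(\emptyset)=\{\emptyset\}$ and add the vertices of $P$ one at a time. To obtain $\mathcal I(P'+u)$, derive the members of
$$\{M\cup I: M\in\mathcal I(P'),\ I\in\mathcal I_u,\ \delta(M\cup I)\le k\}$$
by (U), and apply Lemma 4.1 to these at most $16^k$ sets.

Let $R\in\mathcal C_s$ contain $P'+u$. By induction, $R\langle P'\rangle\sqsubseteq M$ for some $M\in\mathcal I(P')$. By Lemma 3.2 we have $R\langle u\rangle\in\mathcal C_s$, so $R\langle u\rangle\sqsubseteq I$ for some $I\in\mathcal I_u$. Then $R\langle P'+u\rangle\sqsubseteq M\cup I$. In particular $\delta(M\cup I)\le\delta(R)\le k$, so $M\cup I$ belongs to the displayed family. ∎

The next lemma finds a set containing the closure of $P$ in a constructible set $R$, although $R$ is unknown. It also lets us avoid a prescribed set of vertices.

**Lemma 4.4.** *Given an $s$-table and disjoint sets $P,Y\subseteq V$, one can in time $2^{O(k)}n^{O(1)}$ either report failure or derive a set $G(P,Y)$ with*
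$$P\sqsubseteq G(P,Y)\qquad\text{and}\qquad G(P,Y)\cap Y=\emptyset.$$
*For every $R\in\mathcal C_s$ with $P\subseteq R$ and $R\cap Y=\emptyset$, the procedure does not fail and $\operatorname{cl}_R(P)\subseteq G(P,Y)$.*

*Proof.* Compute $\mathcal I(P)$, and compute $\mathcal I(P+u)$ for every $u\in V$. For each member $M$ of these families, compute $\operatorname{cl}_{M\setminus Y}(P)$. Keep those closures that have $\delta\le k$, and derive them by (S). Report failure if there are none. Otherwise let $G(P,Y)$ be their union.

By Lemma 2.3(c), each partial union is a safe extension of $P$. It contains the first closure kept, so it has $\delta\le k$. Hence $G(P,Y)$ can be derived by (U). It is disjoint from $Y$.

Let $R$ be as in the statement. Some $M\in\mathcal I(P)$ satisfies $R\langle P\rangle\subseteq M\setminus Y$. The corresponding closure has $\delta\le\delta(R\langle P\rangle)\le k$, so the procedure does not fail.

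Now let $u\in\operatorname{cl}_R(P)$ and put $K=\operatorname{cl}_R(P)\langle P+u\rangle$. Then $P\sqsubseteq K$ by Lemma 2.3(d), and $\delta(K)\le\delta(R)\le k$. For some $M\in\mathcal I(P+u)$ we have
$$K\subseteq R\langle P+u\rangle\subseteq M\setminus Y.$$
By Lemma 2.4, the set $\operatorname{cl}_{M\setminus Y}(P)$ contains $K$. It has $\delta\le\delta(K)\le k$, so it is kept. Thus $u\in G(P,Y)$. ∎

**Theorem 4.5.** *Given an $s$-table, an $(s+1)$-table can be computed in time $2^{O(k)}n^{O(1)}$.*

*Proof.* We run one search for every vertex $v$ and every set $Z\subseteq V$ with $|Z|\le1$. Put $m=2-|Z|$. The search with $Z=\emptyset$ looks for applications of (U). The other searches look for applications of (A) that add the vertex in $Z$.

*The search.* A state consists of a set $Y$ and sets $P_i,Q_i$ for $1\le i\le m$. We write
$$Q=Z\cup\bigcup_{i\le m}Q_i.$$
Initially $Y=P_i=\emptyset$ and $Q_i=G(\emptyset,\emptyset)$. This call succeeds because $\emptyset\in\mathcal C_s$.

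A vertex is *undecided* if it belongs to $(N(Q)+v)\setminus(Q\cup Y)$. If no vertex is undecided, the state is a leaf. Such a leaf outputs $Q\langle v\rangle$, provided that $v\in Q$ and $\delta(Q)\le k-|Z|$.

Otherwise we choose an undecided vertex $u$ and branch as follows.

- In branch $0$, add $u$ to $Y$.
- In branch $i$, for $1\le i\le m$, add $u$ to $P_i$ and then replace $Q_i$ by $Q_i\cup G(P_i,Y)$. Discard the branch if the call fails.

We explore this tree to depth $3k$. It has at most $27^k$ leaves.

*The outputs can be derived.* At every state, $Q\cap Y=\emptyset$, each $Q_i$ is derived, and $P_i\sqsubseteq Q_i$. Indeed, Lemma 2.3(c) shows that the last property survives an update. The set $G(P_i,Y)$ lies between the new $P_i$ and the new $Q_i$. So the new $Q_i$ has $\delta\le k$ and is derived by (U).

At a leaf with an output, we derive $Q$ by (U) or (A), and then $Q\langle v\rangle$ by (S).

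*The outputs represent all new sets.* Let $R$ be a constructible $v$-rooted set of size $s+1$. Consider its first occurrence in a strict derivation. For a suitable $Z$, this gives
$$R=Z\cup\bigcup_{i\le m}R_i,\qquad R_i\in\mathcal C_s,\qquad\delta(R)\le k-|Z|.$$
In the search for $v$ and $Z$, follow branch $0$ when $u\notin R$. When $u\in R$, follow a branch $i$ with $u\in R_i$. Such an $i$ exists because $Z\subseteq Q$ and $u\notin Q$.

Along this path we have $P_i\subseteq R_i$ and $Y\cap R=\emptyset$. By Lemma 4.4, no call fails and
$$\operatorname{cl}_{R_i}(P_i)\subseteq Q_i.\tag{2}$$
Since $P_i\subseteq R$ and $P_i\sqsubseteq Q_i$, Lemma 2.3 also gives
$$R\sqsubseteq R\cup Q.\tag{3}$$

When we follow branch $i\ge1$, the vertex $u$ lies outside $\operatorname{cl}_{R_i}(P_i)$ by (2). So $\delta(\operatorname{cl}_{R_i}(P_i))$ increases by (1). This number is always at most $\delta(R_i)\le k$. Hence we follow branch $i$ at most $k$ times.

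When we follow branch $0$, we have $u\ne v$, and so $u\in N(Q)\setminus R$. From then on $Q$ only grows and never contains $u$. Thus $Y\subseteq N(R\cup Q)$ at all times, and (3) gives $|Y|\le k$. Hence we also follow branch $0$ at most $k$ times.

Within $3k$ steps the path therefore reaches a state with no undecided vertex. There we have $v\in Q$ and $N(Q)\subseteq Y$. By Observation 2.1(c), $R\subseteq Q$. Now (3) says that $R\sqsubseteq Q$, so $\delta(Q)\le k-|Z|$. The leaf outputs $Q\langle v\rangle$, and $R\sqsubseteq Q\langle v\rangle$ by Lemma 2.3(d).

*The new table.* For each $v$, collect the old family $\mathcal I_v$ and the outputs of all searches for $v$. These are at most $4^k+(n+1)27^k$ derived $v$-rooted sets, and they represent every $v$-rooted member of $\mathcal C_{s+1}$. Applying Lemma 4.1 gives the new family. Each search node takes time $2^{O(k)}n^{O(1)}$, so the total time is as stated. ∎

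**Theorem 1.1 (restated).** *Given a digraph with $n$ vertices and $\vec{\mathcal S}$-DAG-width $k$, an $\vec{\mathcal S}$-DAG of width exactly $k$ can be computed deterministically in time $2^{O(k)}n^{O(1)}$. In particular, there is one with $2^{O(k)}n^{O(1)}$ nodes.*

*Proof.* For a trial value $k$, apply Theorem 4.5 $n$ times to obtain an $n$-table. Test whether $V\langle v\rangle\in\mathcal I_v$ for every $v$.

Suppose the width is at most $k$. By Lemmas 3.3 and 3.2, each $V\langle v\rangle$ is constructible, so $\mathcal I_v$ represents it. No $v$-rooted set properly contains $V\langle v\rangle$. Hence the test succeeds.

Conversely, suppose the test succeeds. Every union of sets $V\langle v\rangle$ has $\delta=0$, so we can derive $V$ by (U). The whole derivation has length $2^{O(k)}n^{O(1)}$. Theorem 3.5 makes it strict, and Lemma 3.3 turns it into an $\vec{\mathcal S}$-DAG of width at most $k$.

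We try $k=1,2,\dots$ and stop at the first success. ∎

## 5 Hardness for unbounded width

The reduction uses a digraph in which every strict derivation must pass one bottleneck, and can do so only by way of a large clique in a given graph.

**Theorem 1.2 (restated).** *Given a digraph $D$ and an integer $k$, it is NP-hard to decide whether $D$ has $\vec{\mathcal S}$-DAG-width at most $k$.*

*Proof.* Take an instance of Clique with target size $p\ge2$ and at least $p$ vertices. Replace every vertex by three mutually adjacent copies, where copies of adjacent vertices are adjacent. Call the resulting graph $H=(U,F)$, and put $t=3p-1$. In a yes-instance, $H$ has a clique of size $t+1$. In a no-instance, it has no clique of size $t-1$. Set
$$\eta=|U|^2,\qquad L=3\eta,\qquad q=L(t-1)+\eta.$$

Form a multigraph on $U$ with $L$ parallel edges between every two vertices, and one further edge for each element of $F$. Let $A$ be its edge set. For $S\subseteq U$, let $A[S]$ be the set of edges with both ends in $S$. Let $B$ consist of $q$ copies of each element of $U$.

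The digraph $D$ has vertex set $A\cup B$. Each $a\in A$ has an edge to every other element of $A$ and to all copies of its two ends. Each element of $B$ has an edge to every other vertex. Define
$$c(s,\mu)=qs-L\left(\tbinom s2-\mu\right),\qquad k=|A|+c(t,1)-\tbinom t2+1.$$

If a non-empty set $R\subseteq A$ has $s$ distinct ends, then $\delta(R)=|A|+qs-|R|$. Consider sets $S_1,S_2\subseteq U$ of size at least two, with $|S_1\cup S_2|=s$. Suppose that $\mu$ pairs of elements of $S_1\cup S_2$ lie within neither set, and that $g$ edges of $H$ lie within at least one of them. Then
$$\delta(A[S_1]\cup A[S_2])=|A|+c(s,\mu)-g.\tag{4}$$
This is at most $k$ whenever $c(s,\mu)\le c(t,1)-\eta$. If this union is constructible, then so is $A[S_1\cup S_2]$, since adding each missing element lowers $\delta$ by one.

*Yes-instances.* We have $c(s+1,1)-c(s,1)=q-Ls$. It follows that
$$c(s,1)\le c(t,1)-\eta\qquad\text{for }2\le s<t\text{ and for }s=t+1.\tag{5}$$
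A single element of $A$ has $\delta=|A|+c(2,1)-1\le k-1$. So $A[S]$ is constructible by (A) when $|S|=2$. For $3\le|S|<t$, it is constructible by induction, using (4) and (5) with two subsets of $S$ of size $|S|-1$.

Let $K$ be a clique of size $t+1$. For $S\subseteq K$ of size $t$, the same construction works, because (4) then equals $k$. Another application of (5) shows that $A[K]$ is constructible.

We now add the remaining elements of $U$ one at a time. To pass from $S$ to $S+x$, take $S_1=S$ and a set $S_2\subseteq S+x$ of size $t-1$ containing $x$. If $|S+x|=t+i$, then $i\ge2$ and $\mu=i+1$. The numbers $\psi(i)=c(t+i,i+1)$ satisfy $\psi(i+1)-\psi(i)=\eta-Li$. Hence $\psi(i)\le\psi(0)-\eta=c(t,1)-\eta$ for $i\ge2$, and every step is allowed.

Thus $A$ is constructible. Adding the vertices of $B$ one at a time lowers $\delta$ at each step, so $A\cup B$ is constructible.

*No-instances.* Suppose a strict derivation contains $A\cup B$. Let $R$ be its first member that is contained in no $A[S]$ with $|S|\le t-1$.

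If $R$ arises by adding a vertex of $B$, then $|R|\le L\binom{t-1}{2}+\eta$. Therefore
$$\delta(R)=|A|+q|U|-|R|\ge|A|+c(t,1)+L(t-2)-\eta>k,$$
which is impossible.

So $R\subseteq A[S_1]\cup A[S_2]$, where $2\le|S_1|,|S_2|\le t-1$ and $S=S_1\cup S_2$ is the set of ends of $R$. Then $\delta(R)$ is at least the value in (4). Write $|S|=t-1+j$ with $j\ge1$. The disjoint sets $S\setminus S_1$ and $S\setminus S_2$ have at least $j$ elements each, so $\mu\ge j^2$.

The numbers $\varphi(j)=c(t-1+j,j^2)$ satisfy $\varphi(j+1)-\varphi(j)=\eta+L(j+1)$. If $j\ge2$, we obtain $\delta(R)\ge|A|+c(t,1)+\eta-|F|>k$. Hence $j=1$ and $|S|=t$. Now $\delta(R)\le k$ forces $g\ge\binom t2-1$. So $H[S]$ misses at most one edge and contains a clique of size $t-1$, a contradiction.

The construction takes polynomial time, and Lemma 3.3 completes the proof. ∎

## 6 Cop number and directed treewidth

In the *reachability game* with $k$ cops, the cops start on the empty set and the visible robber chooses a vertex. In each round the cops, standing on $X$, announce a new set $X'$ of at most $k$ vertices. The robber then follows a directed path in $D-(X\cap X')$, possibly of length zero, to a vertex outside $X'$. The cops win if at some point the robber cannot do so.

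The connection between this game and $\vec{\mathcal S}$-DAG-width is due to Hatzel [Hat23]. We include the short argument in order to obtain the strategies from our algorithm.

*Proof of Corollary 1.3(1).* Compute the $\vec{\mathcal S}$-DAG-width $w$ and a strict derivation of $V$ for $k=w$.

The $2w$ cops follow this derivation backwards from $V$. At a member $R$, they stand on $N(R)$ and the robber is in $R$. If $R=R_1+v$, they move to $N(R)+v$. If $R=R_1\cup R_2$, they move to $N(R_1)\cup N(R_2)$. Both positions contain $N(R)$, so the robber is either caught or ends in a premise $R_i$. The cops then withdraw to $N(R_i)$, which they already occupy. Since the derivation is finite, they win.

For the robber, put $k=w-1$. By Lemma 3.3 and Theorem 3.5, the set $V$ is not small. The robber keeps to vertices $r$ for which the territory $(V\setminus X)\langle r\rangle$ is not small. A suitable starting vertex exists, since otherwise (U) would make $V$ small.

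When the cops announce $X'$, let $R=(V\setminus(X\cap X'))\langle r\rangle$. This set contains the current territory, so by (S) it is not small. Put $R'=R\setminus X'$. Every set $C$ between $R'$ and $R$ has $N(C)\subseteq X'\setminus C$. If $R'$ were small, then (A) would make $R$ small. So $R'$ is not small, and by (U) there is a vertex $r'\in R'$ for which $R'\langle r'\rangle=(V\setminus X')\langle r'\rangle$ is not small. The robber moves to $r'$.

To find $r'$, use an $n$-table for $k=w-1$. A $v$-rooted set $J$ with $\delta(J)\le k$ is small if and only if it is contained in a member of $\mathcal I_v$. One direction is (S). For the other, Theorem 3.5 gives a constructible set $\widetilde J\supseteq J$. Then $J\subseteq\widetilde J\langle v\rangle$, and $\mathcal I_v$ represents the latter set by Lemma 3.2.

We have shown that $w\le\operatorname{cn}(D)\le2w$. The time bounds follow from Theorems 1.1 and 4.5. ∎

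For the second part we use one result on directed treewidth. A *haven of order $h$* assigns to every set $Z$ of fewer than $h$ vertices a strong component $\beta(Z)$ of $D-Z$, such that $\beta(Z)\subseteq\beta(Z')$ whenever $Z'\subseteq Z$. A digraph with such a haven has directed treewidth at least $h-1$ [JRST01].

*Proof of Corollary 1.3(2).* For every $K\subseteq V$ there is a set $S_K$ of at most $t+1$ vertices such that each strong component of $D-S_K$ contains at most half of $K$. Otherwise, the components containing more than half of $K$ would form a haven of order $t+2$.

We use the standard recursive ordering by balanced separators. To order a set $W$, arrange the strong components of $D[W]$ so that edges between them go from later to earlier components. Within a component $K$, first order $K\setminus S_K$ recursively and then list $K\cap S_K$. Apply this procedure to $V$.

Suppose an edge leaves a prefix of the resulting order. Then both its ends lie in some component $K$ of the recursion, and its head lies in $S_K$. The components that this prefix splits are nested. Each has at least two vertices, and each has at most half the size of the one containing it. So there are at most $\log_2n$ of them, and every prefix has $\delta\le(t+1)\log_2n$.

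By rule (A) and Lemma 3.3, the $\vec{\mathcal S}$-DAG-width of $D$ is at most $(t+1)\log_2n+1$. The algorithm of Theorem 1.1 therefore runs in time $n^{O(t+1)}$. ∎
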